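# Optimal Assembly from Mate Pairs: Short Reads Suffice When Long Repeats Are Acyclic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complete reconstruction of a circular genome of length $G$ from error-free mate pairs whose individual insert sizes are random and unobserved. We identify a repeat statistic $\ell_{\rm cyc}$, the length of the longest repeat whose flanking letters form a cycle. For every genome and every read length $k\ge \ell_{\rm cyc}+2$, a polynomial-time algorithm recovers the count of every word of length $\ell>k$ from fragments of length at most $(1+\gamma)\ell$. For fixed $\gamma>0$ it uses polylogarithmically many libraries with prescribed two-sided geometric size distributions. If repeats have boundedly many partial matches, $k$ is at least $2\ell_{\rm cyc}+4$ and $8\log_2G$, and $4k\le\ell\le G^{0.9}$, the coverage depth is $O((\ell/k)\log G)$, which is optimal in the worst case. The read-length condition cannot be lowered by one base in the worst case, and testing feasibility exactly is coNP-hard. The condition holds for any history of duplications, rearrangements and mutations in which no $k$-mer is created twice.

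## 1 Introduction

### 1.1 Problem statement

Repeats determine what shotgun sequencing can reconstruct. Building on Ukkonen [2] and Pevzner [3], Bresler, Bresler and Tse [1] showed that unpaired reads must exceed a critical length set by interleaved and triple repeats. They also gave an algorithm that comes close to their lower bound; see [4, 5] for later developments. On their data the critical length was typically 500–3000 bases, far above that of short reads. The usual remedy is to read only the two ends of a long fragment, forming a *mate pair*. The theory of mate pairs was left in [1] as an open direction.

We ask: **when are the two ends of a fragment as good as the whole fragment?** There are two obstacles. The interior of the fragment is unseen, and its length is known only in distribution.

The genome $\mathbf s$ is a circular sequence of known length $G$ over four letters, extended periodically. Let $\mathbf s_t^k$ be the word of length $k$ at position $t$. A mate pair is $(\mathbf s_t^k,\mathbf s_{t+\Delta}^k)$, where $\Delta\ge0$ and the fragment length $\Delta+k$ is at most $L\le G$. A *library* produces, independently for each $(t,\Delta)$, a Poisson number of pairs whose mean is a known function of $\Delta$. The assembler sees the two reads and the library, but neither $t$ nor $\Delta$. Let $N$ be the expected total number of pairs, so that the coverage depth is $2kN/G$.

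Our lower bounds allow arbitrary libraries. Our algorithm uses libraries with means
$$\lambda\exp(-|\Delta-\mu|/D),$$
where $\mu$ is the *center* and $D$ the *spread*.

Pevzner and Tang [6] proposed converting mate pairs into long reads, and paired de Bruijn graphs [8] build the pairing into the assembly graph. Chaisson, Brinza and Pevzner [7] found empirically that, with mate pairs, read length stops mattering beyond a threshold.

The closest theoretical work is by Lin [9]. He assumes exactly known insert sizes and a pair from every position, and reconstructs the genome when fragments span the longest region without unique $(k-1)$-mers. He points out that insert sizes are random in practice, and leaves sharper results for that case open. Our condition is incomparable with his: it needs no unique $k$-mer anywhere in the genome, and we assume neither exact insert sizes nor a pair from every position.

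### 1.2 Results

Let $c(x)$ be the number of occurrences of a word $x$ in $\mathbf s$. The *$\ell$-spectrum* lists $c(x)$ for all words of length $\ell$. Let $\ell^*$ be the least $\ell$ for which the $\ell$-spectrum determines $\mathbf s$. This is the length that unpaired reads must have. It is at most $\max\{\ell_{\rm int},\ell_{\rm tri}\}+2$, where $\ell_{\rm int}$ and $\ell_{\rm tri}$ are the lengths of the longest interleaved and triple repeats [1–3].

Two further statistics govern mate pairs.

**Cyclic repeats.** The *extension graph* of a word $R$ is the bipartite graph that joins a left letter $a$ to a right letter $b$ whenever $aRb$ occurs. Call $R$ *cyclic* if this graph has a cycle. The basic example is a repeat occurring in all four contexts
$$aRb,\qquad aRb',\qquad a'Rb,\qquad a'Rb'.$$
Let $\ell_{\rm cyc}$ be the length of the longest cyclic word, or $0$ if there is none.

**Match number.** Fix integers $K$ and $\ell$. A *match* of a word $R$ is a placement $t\in\mathbb Z_G$, aligning $R[i]$ with $\mathbf s[t+i]$, together with a maximal interval of $R$ on which the two agree, of length at least $K-1$. The *match number* is the largest number of matches of a word that occurs at least twice and has length between $K-1$ and $\ell$. It is at most $\ell$ times the largest count of a $(K-1)$-mer.

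Our main result, Theorem 4, applies to every genome with $\ell_{\rm cyc}+2\le K\le k$. If the match number is at most $m$, it recovers the $\ell$-spectrum with probability $1-\epsilon$ from fragments of length at most $(1+\gamma)\ell+k-K$, using
$$N=O\!\left(\frac{m^6\ln^2m}{\gamma^2}\cdot\frac{G\,\ell}{(k-K+1)^2}\,\ln\frac G\epsilon\right)$$
pairs. Each library has spread of order $\gamma/\ln m$ times its center, so insert sizes need only coarse relative accuracy.

The single requirement on unpaired reads therefore splits in two. The **fragment** must reach $\ell^*$, while the **read** need only reach $\ell_{\rm cyc}+2$. The first requirement is necessary for every genome, and the second is tight in the worst case.

A cyclic word is a triple repeat, so $\ell_{\rm cyc}\le\ell_{\rm tri}$. The Heli51 dataset of [1] has $\ell_{\rm tri}=219$ and $\ell_{\rm int}=2122$. Paired reads of length 221 thus suffice for it, whereas the bound in [1] requires unpaired reads longer than 2123. More generally, duplications, rearrangements and mutations produce no long cyclic repeat unless some $K$-mer is created twice (Theorem 6).

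Section 2 gives lower bounds, Section 3 the algorithm, and Section 4 its complexity. Proofs are in the appendices.

## 2 Lower bounds

### 2.1 Fragment length and read length

The distribution of mate pairs depends only on the $L$-spectrum. If $L<\ell^*$, another genome therefore gives identically distributed data.

Long fragments are not enough, because mate pairs have an ambiguity of their own.

**Theorem 1.** *For every $k\ge32$ there are two different genomes of equal length, both with $\ell_{\rm cyc}=k-1$ and $\ell^*\le 2k+1$, that give the same multiset of mate pairs at every offset $\Delta$. Their length can be taken to be $2^{\Omega(k)}$.*

On these genomes, pairs at all distances reveal less than unpaired reads of length $2k+1$.

### 2.2 Coverage depth

To link two variant sites, a pair must hit both of them. As in haplotype assembly [11], an unlinked site causes an error. This gives a bound for every choice of libraries.

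**Theorem 2.** *Let $k\ge K\ge4\log_2G$, let $\ell\ge4k$ be a multiple of 4, and let $G/\ell\ge256$ be an integer. Suppose an assembler errs with probability at most $1/4$ on every genome with $\ell_{\rm cyc}\le K-2$, $\ell^*\le\ell$ and match number at most 2. Then*
$$N\ge\frac{G\,\ell}{256\,k^2}\ln\frac G\ell .$$
*This holds for any libraries and any $L$, even if all insert sizes are revealed.*

### 2.3 Unobserved insert sizes

With no condition on repeats, hiding the insert sizes can be exponentially costly.

**Theorem 3.** *Let $k,n\ge2$ and $L=G=(n+1)k$. There is a family of genomes that can be reconstructed from $\mathrm{poly}(G)$ pairs if insert sizes are revealed. If they are hidden, any $J$ libraries achieving error probability at most $1/4$ on the family have*
$$N\ge \lfloor 2^{(n-1)/(9k^2J)}\rfloor/(18k^2).$$

## 3 Towards optimal assembly

The algorithm lengthens the spectrum one base at a time. To do so it must find $c(aRb)$ for each repeat $R$. Counting pairs that contain the two ends of $aRb$ does not work. Other words of similar length may have the same ends, and the data do not separate them by length. We instead form a signed combination of pair counts in which those words cancel.

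Throughout this section $\ell_{\rm cyc}+2\le K\le k$, and $m\ge2$ bounds the match number.

### 3.1 Long words from short words

Let $\mathbf 1_x(t)$ be 1 if $x$ occurs at position $t$, and 0 otherwise.

**Lemma 1.** *Let $x$ occur in $\mathbf s$, with $|x|>K$, and let $R$ be $x$ without its first and last letters. There are $K$-mers $u_\alpha$, shifts $0\le i_\alpha\le|x|-K$ and signs $\sigma_\alpha=\pm1$ such that*
$$\mathbf 1_x(t)=\sum_\alpha\sigma_\alpha\mathbf 1_{u_\alpha}(t+i_\alpha)\quad\text{for all }t.$$
*The sum $\sum_\alpha c(u_\alpha)$ is at most twice the number of matches of $R$. The representation is computable in polynomial time from the $|x|$-spectrum.*

Acyclic extension graphs come from combinatorics on words, where they were studied by Berthé et al. [12]. Berthé and Cecchi Bernales [13, §3.2] showed that when all extension graphs are trees, word indicators are integer combinations of shifted letter indicators. Lemma 1 is a quantitative form of that idea. Its bound on $\sum c(u_\alpha)$ is what controls sampling noise.

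### 3.2 Resolving a repeat

Let $R$ occur at least twice and have length $r=K+n-2\le\ell-2$, where $n\ge1$. Define
$$g(p)=\sum_{t\in\mathbb Z_G}\mathbf 1_{aR}(t)\,\mathbf 1_{Rb}(t+1+p),\qquad F(y)=\sum_{p\ge0}g(p)y^p .$$
We want $g(0)=c(aRb)$. Lemma 1 expresses $F$ through $K$-mer pairs, and a library with a geometric tail supplies the weights $y^p$.

Terms with small $p>0$ remain when $R$ lies in a tandem array. Two libraries remove them. Let $p_0$ be the least period of $R$. Let $a_0=R[p_0]$ and $b_0=R[r+1-p_0]$ be the letters that continue this period to the left and right.

**Lemma 2.** *Let $a\ne a_0$ and $b\ne b_0$. Let $0<z<1$ satisfy $z^{n/2}\le\theta\le1/2$, and put*
$$\zeta=z^{p_0},\qquad \Phi=\frac{F(z^2)-\zeta F(z)}{1-\zeta}.$$
*Then $1-\zeta\ge1/(2m)$ and $\;|\max(\Phi,0)-c(aRb)|\le4m^3\theta$.*

### 3.3 PairBridging

Put $S=k-K+1$ and $n_0=\lceil S/2\rceil$. The estimators and the choice of $z$ are given in Appendix B.3.

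> **Algorithm 1.** PairBridging. Input: mate pairs and parameters $K,\ell,m,\gamma$.
>
> 1. Estimate the counts of words of length $K+n_0-1$ from the first reads, and round.
> 2. For $n=n_0,\dots,\ell-K$, and each occurring word $R$ of length $K+n-2$:
>    - (i) If $R$ has a single left or a single right extension, copy $c(aRb)$ from the current spectrum.
>    - (ii) Otherwise, for $a\ne a_0$ and $b\ne b_0$, set $c(aRb)=0$ if $aR$ or $Rb$ does not occur. If both occur, expand them by Lemma 1, estimate $\Phi$, and round $\max(\Phi,0)$.
>    - (iii) Complete the counts using $\sum_bc(aRb)=c(aR)$ and $\sum_ac(aRb)=c(Rb)$.
> 3. Return the $\ell$-spectrum and the sequence spelled by an Eulerian cycle of its de Bruijn multigraph.

**Theorem 4.** *Let $\ell_{\rm cyc}+2\le K\le k<\ell$, $\;1/\ell\le\gamma\le1$ and $0<\epsilon\le1/2$. Let $m\ge2$ bound the match number, and suppose*
$$L-k+1\ge(1+\gamma)(\ell-K).$$
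*Put $q=\lceil6\gamma^{-1}\ln(6m)\rceil$. With probability at least $1-\epsilon$, PairBridging returns the $\ell$-spectrum of $\mathbf s$, and returns $\mathbf s$ if $\ell\ge\ell^*$. Either of the following designs suffices.*

*(a) $O(q\log(2\ell/S))$ libraries, each with $D=\mu/q$ or $D=\mu/(2q)$, and*
$$N=O\big(q^2m^6\,G\ell S^{-2}\ln(G/\epsilon)\big).$$

*(b) When $K=k$: $O(\log\ell)$ libraries with $\mu=0$, and*
$$N\le m^{O(1/\gamma)}G\ell\ln(G/\epsilon).$$

*The implied constants are absolute.*

In design (b), the offsets in each library simply follow a truncated geometric distribution.

Taking $K=k$, $\ell=L$, $\gamma=1/L$ and $m=G^2$ in (a) gives an exact threshold. At this extreme the spreads are below one base.

**Corollary 5.** *Let $\ell_{\rm cyc}+2\le k<L\le G$. If $L\ge\ell^*$, then $\mathbf s$ is reconstructed with probability $1-\epsilon$ from $\mathrm{poly}(G)\ln(1/\epsilon)$ pairs. If $L<\ell^*$, no libraries distinguish $\mathbf s$ from all other genomes.*

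### 3.4 Which genomes are acyclic

The four contexts of Section 1.2 are the four-gamete pattern of Hudson and Kaplan [14], a signature of recombination or recurrent mutation. We exclude these two causes in the spirit of the infinite-sites model of genome evolution [15].

A *$K$-novel history* is a sequence of genomes $\mathbf s^0,\dots,\mathbf s^T=\mathbf s$ with the following properties.

- In each genome some intervals are marked as *copied*. Each spells a word that occurs in an earlier genome.
- Distinct marked intervals of the periodic extension share at most $K-2$ positions.
- No $K$-mer is born twice. Here a *birth* is an occurrence contained in no marked interval.

This permits any number of substitutions, insertions, deletions, transpositions and nested duplications, provided the $K$-mers they create are new.

**Theorem 6.** *If $K\ge2$ and $\mathbf s$ has a $K$-novel history, then $\ell_{\rm cyc}\le K-2$.*

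### 3.5 Gap to the lower bound

Fix $m$, $\gamma$ and $\epsilon\le1/4$. Take $k\ge8\log_2G$, $K=\lceil k/2\rceil$ and $4k\le\ell\le G^{0.9}$, with the divisibility conditions of Theorem 2. Consider all genomes with $\ell_{\rm cyc}\le K-2$, $\ell^*\le\ell$ and match number at most $m$. By Theorems 2 and 4, the optimal coverage depth for this class is
$$\Theta\!\left(\frac\ell k\,\log G\right).$$
Revealing the insert sizes would save only a constant factor. For growing $m$, a gap polynomial in $m$ remains.

## 4 Complexity

Each round of PairBridging treats at most $G$ words, and the algorithm may stop if the counts are negative or do not sum to $G$. It therefore runs in time polynomial in $G$ and the number of pairs.

Our read-length condition is sufficient for every genome, but is not necessary for each one. Unless P = NP, no efficiently checkable condition can be both. Kapun and Tsarev [10] proved a related hardness result for finding cycles in paired de Bruijn graphs.

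**Theorem 7.** *Given $\mathbf s$, $k$ and $L\ge\ell^*$, it is NP-hard to decide whether another genome gives the same multiset of mate pairs at every offset $\Delta\le L-k$.*

## 5 Discussions and extensions

For the genomes covered here, long reads are needed only for their span. The statistic $\ell_{\rm cyc}$ is a provable sufficient threshold of the kind observed in [7]. Several questions remain.

**Real data.** We have not computed $\ell_{\rm cyc}$ or the match number for sequenced genomes, and our constants are not practical. Gene conversion and recurrent mutation do create cyclic repeats. One would like a single condition that combines acyclicity with Lin's unique anchors.

**Library shape.** The cancellation uses geometric tails with known parameters. We do not know whether one broad library suffices.

**Errors and strands.** We have treated error-free reads from one strand only.

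## References

[1] G. Bresler, M. Bresler, D. Tse. Optimal assembly for high throughput shotgun sequencing. *BMC Bioinformatics* 14:S18, 2013. arXiv:1301.0068.

[2] E. Ukkonen. Approximate string-matching with q-grams and maximal matches. *Theoret. Comput. Sci.* 92, 1992.

[3] P. Pevzner. DNA physical mapping and alternating Eulerian cycles in colored graphs. *Algorithmica* 13, 1995.

[4] I. Shomorony, S. Kim, T. Courtade, D. Tse. Information-optimal genome assembly via sparse read-overlap graphs. *Bioinformatics* 32, 2016.

[5] A. Bankevich. Supregraph: enabling information-optimal assembly graph representation of a read set. arXiv:2604.21951.

[6] P. Pevzner, H. Tang. Fragment assembly with double-barreled data. *Bioinformatics* 17, 2001.

[7] M. Chaisson, D. Brinza, P. Pevzner. De novo fragment assembly with short mate-paired reads: does the read length matter? *Genome Res.* 19, 2009.

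[8] P. Medvedev, S. Pham, M. Chaisson, G. Tesler, P. Pevzner. Paired de Bruijn graphs. *J. Comput. Biol.* 18, 2011.

[9] H. Lin. Theoretical bounds on mate-pair information for accurate genome assembly. arXiv:1310.1653.

[10] E. Kapun, F. Tsarev. On NP-hardness of the paired de Bruijn sound cycle problem. arXiv:1307.7806.

[11] G. Kamath, E. Şaşoğlu, D. Tse. Optimal haplotype assembly from high-throughput mate-pair reads. arXiv:1502.01975.

[12] V. Berthé, C. De Felice, F. Dolce, J. Leroy, D. Perrin, C. Reutenauer, G. Rindone. Acyclic, connected and tree sets. arXiv:1308.4260.

[13] V. Berthé, P. Cecchi Bernales. Balancedness and coboundaries in symbolic systems. arXiv:1810.07453.

[14] R. Hudson, N. Kaplan. Statistical properties of the number of recombination events in the history of a sample of DNA sequences. *Genetics* 111, 1985.

[15] J. Ma, A. Ratan, B. Raney, B. Suh, W. Miller, D. Haussler. The infinite sites model of genome evolution. *PNAS* 105, 2008.

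[16] N. Fine, H. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.

## Appendix A. Proofs of the lower bounds

Write the four letters as $\mathtt A,\mathtt C,+,-$.

If $2h\le G_0\le2^{h/2}$, there is a circular *template* of length $G_0$ over $\{\mathtt A,\mathtt C\}$ whose windows of length $h$ are distinct. Indeed, two given windows of a random word agree with probability $2^{-h}$, so a union bound applies. The method of conditional expectations finds a template in polynomial time.

Choose template positions, called *columns*, at least $k\ge2h+2$ apart. Form a genome from several *laps* of the template, writing $+$ or $-$ at each column in each lap. Any $2h+1$ consecutive letters include $h$ consecutive template letters, so they determine their template position.

We also use that $\ell^*\le\ell$ whenever no word of length $\ell-1$ occurs twice.

### A.1 Proof of Theorem 1

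Take $h=\lfloor k/2\rfloor-1$ and $G_0=Mk\le2^{h/2}$, with $M$ even. Use $M$ columns spaced $k$ apart, and four laps. Over the four laps, even columns read $(+,+,-,-)$. Odd columns read $(+,-,+,-)$ in $\mathbf s$ and $(-,+,-,+)$ in $\mathbf s'$.

A rotation taking $\mathbf s$ to $\mathbf s'$ would be by whole laps, and the even columns force it to be trivial. So $\mathbf s\ne\mathbf s'$.

Each read contains exactly one column. Fix $\Delta$ and the template position of the first read, and consider the four resulting pairs.

- If both columns are even, the pairs are the same in the two genomes.
- If both are odd, they are the same up to a shift by one lap.
- If one is even and one is odd, each of the four sign combinations appears once in each genome.

So the multisets of pairs agree.

Adjacent columns show all four sign combinations. Hence the word of length $k-1$ between them is cyclic, and every word of length $2k$ is unique. A word of length at least $k$ contains a column, so it occurs at most twice and is not cyclic. ∎

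### A.2 Proof of Theorem 2

Put $G_0=G/2$, $h=\lceil2\log_2G_0\rceil$, $b=\ell/2$ and $n=G/\ell$. Then $K\ge2h+2$. Divide the template into $n$ blocks of length $b$. Place column $i$ uniformly in the first half of block $i$, independently. Use two laps, with an independent uniform sign $\xi_i$ in the first and $-\xi_i$ in the second.

A word of length at least $K-1$ occurs at most twice, and only once if it contains a column. Hence $\ell_{\rm cyc}\le K-2$, the match number is 2, and $\ell^*\le3b/2+1\le\ell$.

Given the column positions, let $\Lambda_{ij}$ be the expected number of pairs joining columns $i\ne j$, and let $\Lambda_i=\sum_{j\ne i}\Lambda_{ij}$. A read contains column $i$ with probability $k/G_0$. Given this, its mate contains another column with probability at most $2k/b$. So $\mathbb E\Lambda_i\le8Nk^2/(Gb)$.

Suppose $N$ is below the stated bound. Then $\mathbb E\Lambda_i\le(\ln n)/16$. By Markov's inequality, with probability at least $3/4$ the set $I=\{i:\Lambda_i\le(\ln n)/2\}$ has at least $n/2$ elements. Condition on such column positions.

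Call a column *isolated* if no pair joins it to another, and put
$$X=\sum_{i\in I}e^{\Lambda_i}\mathbf 1\{i\text{ is isolated}\}.$$
Then $\mathbb EX=|I|$. Since $e^x-1$ is superadditive,
$$\operatorname{Var}X=\sum_{i\in I}(e^{\Lambda_i}-1)+\sum_{i\ne j\in I}(e^{\Lambda_{ij}}-1)\le2|I|\sqrt n .$$
By Chebyshev's inequality, some column is isolated with probability at least $1-4/\sqrt n\ge3/4$.

Let $i$ be the first isolated column. Negate $\xi_i$, and move every pair that contains column $i$ by one lap. This is a measure-preserving involution. It changes the genome but not the reads or the insert sizes. The average error probability is therefore at least $\frac34\cdot\frac34\cdot\frac12>\frac14$, a contradiction. ∎

### A.3 Proof of Theorem 3

For $\xi\in\{+,-\}^n$, take the genome
$$\mathtt C\,\mathtt A^{k-1}\xi_1\mathtt A^{k-1}\cdots\xi_n\mathtt A^{k-1}.$$
If offsets are revealed, the pairs that begin with $\mathtt C$ and have offsets $k,2k,\dots,nk$ read off $\xi$.

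Only $3k$ different $k$-mers appear in the family. Each library thus induces a distribution on at most $9k^2$ pairs of reads, and the $J$ distributions form a point of $[0,1]^{9k^2J}$.

Divide this cube into subcubes of side $1/M$, where $M=\lfloor2^{(n-1)/(9k^2J)}\rfloor$. There are fewer than $2^n$ subcubes, so two genomes share one. Their Poisson means differ by at most $9k^2N/M$ in total, and this bounds the total variation distance between their data. Error at most $1/4$ on both requires that distance to be at least $1/2$. ∎

### A.4 Proof of Theorem 7

We reduce from Exact Cover by 3-Sets, on a universe of size $P=3t$ with $t\ge2$. Add $t-1$ singletons and the set of the remaining $2t+1$ elements. This gives distinct sets $U_1,\dots,U_n$. A partition of the universe into $t$ of these sets either is the added one or consists of triples.

Use $n$ laps, with columns spaced $k$ apart, $h=\lfloor k/2\rfloor-1$, and $k$ logarithmic in the instance size. In lap $i$ the columns read
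$$I_i,\quad (W_i)^{n+1},\quad x_i,\quad (W_i)^{n+1}.$$
Here $I_i$ has length $n$ and a single $+$, in position $i$. The word $W_i$ is the indicator of $U_i$, of length $P$. The sign $x_i$ is $+$ exactly for the added sets.

Put $L=(n+P+3)k$. Any word of length $L-1$ contains a whole $I_i$, or contains a column for every element within one lap. It is therefore unique, and $\ell^*\le L$. No fragment meets both an $I$-column and the $x$-column.

Suppose $\mathbf s'$ has the same pairs. It has the same $k$-mers, so it also consists of $n$ laps of the template. For any two columns at most $n+P+2$ columns apart, it has the same multiset of sign pairs. This has three consequences.

- Each $I_i$ appears in exactly one lap.
- The $+$ in $I_i$ forces $W_i$ just after that block and $W_{i-1}$ just before it, with indices modulo $n$.
- Successive columns of the same element within a lap agree, including across the $x$-column.

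The $W_i$ are distinct, so the laps appear in the original order. Hence $\mathbf s'$ differs from $\mathbf s$ only in the $x$-column.

A new $x$-column preserves all pairs exactly when it selects $t$ sets covering each element once. So $\mathbf s'\ne\mathbf s$ exists exactly when the instance has an exact cover. ∎

## Appendix B. Proofs for the algorithm

Every word with length between $K-1$ and $\ell$ occurs at most $m$ times, since each occurrence is a match.

We use one elementary bound. If $f\ge0$ is $G$-periodic with sum $M$ over a period, $P\ge0$, and $0<y^G\le1/2$, then
$$\sum_{p\ge P}f(p)y^p\le2My^P.\tag{1}$$

### B.1 Proof of Lemma 1

Let $r=|R|$. Write the interval of a match at placement $t$ as $[i+1,\,j+K-2]$, where $0\le i<j\le r-K+2$. Its *entry* is $(i,\mathbf s_{t+i}^K)$ and its *exit* is $(j,\mathbf s_{t+j}^K)$. These are the $K$-mers that extend one letter beyond the two ends of the match.

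Let $H$ be the simple bipartite graph on entries and exits in which every match joins its entry to its exit. It is computed by comparing $R$ with the interior of each word in the $(r+2)$-spectrum.

**$H$ is a forest.** Suppose it has a cycle. Choose an edge of the cycle with a shortest interval $I$, and let $Q=R[I]$, so that $|Q|\ge K-1$. An entry or exit of a match with interval $I$ is determined by its outer letter. The edges with interval $I$ therefore form a subgraph of the extension graph of $Q$. That graph is acyclic, so the cycle also has edges with other intervals.

Take a maximal path $\pi$ on the cycle whose edges have interval $I$. At each end of $\pi$, the next edge shares one endpoint of $I$ and strictly contains $I$. Let $a^*$ and $b^*$ be the letters of $R$ immediately before and after $I$, when they exist. Since matches are maximal, $a^*$ is not a left vertex of $\pi$ and $b^*$ is not a right vertex of $\pi$.

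If an end of $\pi$ is an entry with letter $a$, the next edge extends $I$ to the right, so $aQb^*$ occurs. Likewise, if an end is an exit with letter $b$, then $a^*Qb$ occurs. There are three cases.

- If both ends are entries, $b^*$ closes $\pi$ into a cycle.
- If both ends are exits, $a^*$ closes it.
- If there is one of each, then $a^*Qb^*$ is a subword of $R$ and so occurs. The path $a,b^*,a^*,b$ closes $\pi$.

In every case $Q$ is cyclic, a contradiction.

**The representation.** The word $x$ is an edge of $H$, with interval $[1,r]$. Delete this edge and let $T$ be the component containing its entry. We claim that
$$\mathbf 1_x(t)=\sum_{\text{entries }(i,u)\in T}\mathbf 1_u(t+i)-\sum_{\text{exits }(j,v)\in T}\mathbf 1_v(t+j).$$

For an entry $(i,u)$, the word $u$ agrees with $R$ on $[i+1,i+K-1]$, and disagrees at $i$ unless $i=0$. So $\mathbf 1_u(t+i)=1$ exactly when $(i,u)$ is the entry of a match at placement $t$. The same holds for exits.

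Each match at $t$ thus contributes $\mathbf 1\{\text{entry}\in T\}-\mathbf 1\{\text{exit}\in T\}$ to the right side. This is 1 if its edge is $x$, and 0 otherwise, which proves the claim.

Finally, the sum of $c(u)$ over all entries is the number of matches, and the same is true for exits. ∎

### B.2 Proof of Lemma 2

Take a placement $t$ at which $R$ occurs. For $0\le ip_0\le n-1$, the placement $t+ip_0$ agrees with $R$ on at least $r-ip_0\ge K-1$ consecutive letters. These give at least $n/p_0$ distinct matches, so $p_0\ge n/m$. Since $z^n\le1/4$, we get $\zeta\le e^{-1/m}$ and $1-\zeta\ge1/(2m)$.

By definition,
$$\Phi=g(0)+\sum_{p\ge1}g(p)\,\frac{z^p(z^p-\zeta)}{1-\zeta}.\tag{2}$$
If $g(p)>0$ with $p\ge1$, then $R$ occurs at two positions $p$ apart, so $p\ge p_0$. Hence every term of the sum is nonpositive, and the term $p=p_0$ vanishes. If $g(0)=0$, then $\max(\Phi,0)=0$ and we are done.

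Suppose $g(0)>0$. We claim that $g(p)=0$ for $p_0<p\le r/2$. Otherwise $p$ and $p_0$ are periods of $R$ with $p+p_0\le r$. By the theorem of Fine and Wilf [16], their greatest common divisor is then a period. So $p$ is a multiple of $p_0$, and $p\ge2p_0$.

The two copies of $R$ overlap in at least $p_0$ letters, so their union has period $p_0$. It contains $R$ at relative positions $0$, $p_0$ and $p$, in the contexts
$$aRb_0,\qquad a_0Rb_0,\qquad a_0Rb .$$
Together with $aRb$, these make $R$ cyclic. This is impossible, since $r\ge K-1$.

Only terms with $p>r/2\ge n/2$ remain in (2). The sum of $g$ over a period is $c(aR)c(Rb)\le m^2$. By (1), these terms total at most $2m^2\theta/(1-\zeta)\le4m^3\theta$ in absolute value. ∎

### B.3 Proof of Theorem 4

We prove (a), and then list the changes needed for (b).

**The libraries.** Put
$$\theta=(6m)^{-3},\qquad w=\lceil n_0/q\rceil,\qquad \mu_\kappa=n_0(1+1/q)^\kappa\quad(\kappa\ge0).$$
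For each interval $[\mu_\kappa,\mu_{\kappa+1})$ that contains an integer $n\le\ell-K$, use two libraries. Both have center $\mu_\kappa$, and their spreads are $D_\kappa=\mu_\kappa/q$ and $D_\kappa/2$. All libraries have
$$\lambda=Cm^6w^{-2}\ln(G/\epsilon),$$
where $C$ is a large absolute constant.

There are $O(q\log(2\ell/S))$ libraries. A library of spread $D$ yields at most $\lambda G(1+2D)$ pairs in expectation. At most $\ell$ values of $\kappa$ are used, and $\sum_\kappa D_\kappa\le2\ell$. So $N\le10\lambda G\ell$. Since $w\ge S/(2q)$, this is the stated bound.

In round $n$, take $\kappa$ with $\mu_\kappa\le n<\mu_{\kappa+1}$. Write $\mu=\mu_\kappa$, $D=D_\kappa$ and $z=e^{-1/D}$. The two libraries have means $\lambda y^{|\Delta-\mu|}$, with $y=z$ and $y=z^2$. The parameters satisfy
$$z^{\gamma n/2}\le\theta,\qquad 0\le n-\mu<D,\qquad 2w-2\le\min\{2D,\ \gamma n/2,\ k-K\}.\tag{3}$$

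**Concentration.** We use Bernstein's inequality for Poisson sums. Suppose each pair contributes at most $\beta$ in absolute value, and the expected sum of absolute contributions is at most $A$. Then the sum deviates from its mean by more than $\eta\le A$ with probability at most $2\exp(-\eta^2/(3\beta A))$.

Every statistic below satisfies these hypotheses with
$$A=4e^6m^2,\qquad \beta=A/(\lambda w^2).$$
Take $\eta=1/(16m)$. For large $C$, each deviation probability is at most $\epsilon/(20G^2)$.

**Step 1.** Let $x$ have length $K+n_0-1$. In the library with center $n_0$ and spread $n_0/q$, count the occurrences of $x$ at offsets $0,\dots,w-1$ of the first reads. They fit in a read because $w\le n_0$ and $K+2n_0-2\le k$.

First reads start at each position at a known rate $\rho$. The values $\Delta=n_0-w+1,\dots,n_0$ alone give $\rho\ge\lambda w/3$. The count divided by $\rho w$ has mean $c(x)\le m$, and each pair contributes at most $m/(\rho w)\le\beta$. So rounding gives $c(x)$ unless the deviation exceeds $\eta$. Words that do not occur have count zero.

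**Step 2: reduction to pair counts.** Assume the $(K+n-1)$-spectrum is known. For $K$-mers $u$ and $v$, put
$$C_{uv}(d)=\sum_{t\in\mathbb Z_G}\mathbf 1_u(t)\mathbf 1_v(t+d),\qquad T_{uv}(y)=\sum_{d\ge n}C_{uv}(d)y^{d-n}.$$
The known spectrum determines $C_{uv}(d)$ for $|d|\le n-1$. The sum of $C_{uv}$ over a period is $c(u)c(v)$.

In case (ii) of the algorithm, $R$ occurs at least twice. So do the interiors of $aR$ and $Rb$, which are subwords of $R$. Lemma 1 gives
$$\mathbf 1_{aR}(t)=\sum_\alpha\sigma_\alpha\mathbf 1_{u_\alpha}(t+i_\alpha),\qquad \mathbf 1_{Rb}(t+1)=\sum_{\alpha'}\tau_{\alpha'}\mathbf 1_{v_{\alpha'}}(t+j_{\alpha'}).$$
Here $0\le i_\alpha\le n-1$ and $1\le j_{\alpha'}\le n$, and
$$\sum_\alpha c(u_\alpha)\le2m,\qquad\sum_{\alpha'}c(v_{\alpha'})\le2m.\tag{4}$$
When $n=1$, the words $aR$ and $Rb$ are themselves $K$-mers, and one-term representations satisfy (4).

Write $\delta=j_{\alpha'}-i_\alpha\in[2-n,n]$. Then $g(p)=\sum_{\alpha,\alpha'}\sigma_\alpha\tau_{\alpha'}C_{u_\alpha v_{\alpha'}}(p+\delta)$, and so
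$$F(y)=\sum_{\alpha,\alpha'}\sigma_\alpha\tau_{\alpha'}\left[\sum_{d=\delta}^{n-1}C_{u_\alpha v_{\alpha'}}(d)\,y^{d-\delta}+y^{n-\delta}\,T_{u_\alpha v_{\alpha'}}(y)\right].\tag{5}$$
The inner sums are known, and $y^{n-\delta}\le1$. Only the quantities $T_{uv}(y)$ need to be estimated.

**Step 2: the estimator.** In the library with parameter $y$, put
$$Y_{uv}=\frac1{\lambda w^2}\sum_{\text{pairs}}\ \sum_{i=w-1}^{2w-2}\ \sum_{j=0}^{w-1}y^{\mu-n-i+j}\,\chi_{uv}(i,j).$$
Here $\chi_{uv}(i,j)$ indicates that the first read has $u$ at offset $i$ and the second has $v$ at offset $j$. This statistic does not use $\Delta$. By (3), the offsets fit in the reads and every weight is at most $e^6$. Its mean is
$$\mathbb EY_{uv}=\frac1{w^2}\sum_{i,j}\ \sum_{\Delta=0}^{L-k}y^{|\Delta-\mu|+\mu-n-i+j}\,C_{uv}(\Delta-i+j).$$

Put $d=\Delta-i+j$. Terms with $d<n$ have $|d|\le n-1$, so they are known. Subtract them from $Y_{uv}$ and call the result $\widehat T_{uv}$.

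If $d\ge n$, then $\Delta\ge d\ge\mu$, so the coefficient of $C_{uv}(d)$ is exactly $y^{d-n}$. The only terms of $T_{uv}$ that are missing have
$$d\ge L-k+1-(2w-2)\ge n+\gamma n/2 .$$
By (1) and (3),
$$|\mathbb E\widehat T_{uv}-T_{uv}(y)|\le2\theta\,c(u)c(v).$$

Substitute $\widehat T$ for $T$ in (5) to obtain $\widehat F(y)$. By (4), its bias is at most $8m^2\theta$.

A read contains $u$ at no more than $c(u)$ offsets. So by (4), each pair contributes at most $e^6(2m)^2/(\lambda w^2)=\beta$ to $\widehat F(y)$ in absolute value. Also $\mathbb EY_{uv}\le e^6c(u)c(v)$, because $\Delta$ takes at most $G$ values. The expected sum of absolute contributions is therefore at most $A$.

**Step 2: rounding.** Suppose $\widehat F(z)$ and $\widehat F(z^2)$ are within $\eta$ of their means, and form $\widehat\Phi$ from them. By Lemma 2,
$$|\max(\widehat\Phi,0)-c(aRb)|\le4m(\eta+8m^2\theta)+4m^3\theta=\tfrac14+\tfrac16<\tfrac12 .$$
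Rounding is therefore correct. The row sums then give $c(aRb_0)$ for $a\ne a_0$, and the column sums give $c(a_0Rb)$ for every $b$. This completes the $(K+n)$-spectrum.

**Conclusion.** Define all these statistics using the *true* spectra, so that they are fixed before the pairs are drawn. There are at most $G$ of them in Step 1 and at most $18G^2$ in Step 2. With probability at least $1-\epsilon$, all are within $\eta$ of their means. On that event, induction on $n$ shows that the algorithm computes exactly these statistics and recovers every spectrum.

Any Eulerian cycle in Step 3 spells a sequence with the $\ell$-spectrum of $\mathbf s$. If $\ell\ge\ell^*$, that sequence is $\mathbf s$.

**Design (b).** Here $n_0=w=1$. Take $\mu=0$. In round $n$, use spreads $D$ and $D/2$, where $D$ is the integer power of two in $(n/(2q),\,n/q]$. This requires $O(\log\ell)$ libraries and gives $N=O(\lambda G\ell)$.

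We still have $z^{\gamma n/2}\le\theta$, and $\rho\ge\lambda$ in Step 1. The only change is that the weight $y^{-n}$ is bounded by $e^{4q}=m^{O(1/\gamma)}$ in place of $e^6$. Taking $\lambda=m^{O(1/\gamma)}\ln(G/\epsilon)$ completes the proof. ∎

## Appendix C. Proof of Theorem 6

Every $K$-mer in the history has a birth, namely its occurrence in the first genome that contains it. By assumption this birth is unique.

We claim that a word $x$ in the history, with $|x|\ge K$, is determined by its length, any one of its latest-born $K$-mers $u$, and the offset of $u$ in $x$.

Consider an occurrence of $x$ in the first genome $\mathbf s^t$ that contains it. This occurrence lies in no marked interval. Suppose each of its $K$-mers lay in a marked interval. Then two consecutive $K$-mers would lie in different marked intervals, and those intervals would share $K-1$ positions. This is excluded, so the occurrence contains a birth.

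Hence $u$ is born at time $t$. It occurs in no earlier genome, so its occurrence inside $x$ is its unique birth. The word $x$ can be read from $\mathbf s^t$ around that position, which proves the claim.

Now suppose $|R|\ge K-1$ and the extension graph of $R$ has a cycle. Among all $K$-mers of the words $aRb$ on this cycle, choose a latest-born one, $u$. It lies inside $R$, or is the first $K$-mer of some $aR$, or is the last $K$-mer of some $Rb$.

Each vertex of the cycle meets two of its edges. So in every case $u$ appears at the same offset in two different words of the cycle, and is latest-born in both. This contradicts the claim. ∎
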